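# Transferability of Polynomial Graph Filters: a Topological Obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spectral graph filter is transferable between meshes of a manifold if its action on band-limited signals converges under mesh refinement. Maskey, Levie and Kutyniok proved transferability for unbounded graphon shift operators under an approximate commutation hypothesis, and verified it for polynomial filters on grids of the circle. We determine exactly to which closed manifolds this extends, allowing all quasi-uniform meshes and all local, stable choices of real edge weights.

We prove three results. 1) If the manifold has no atlas with transition maps in $GL_d(\mathbb Z)\ltimes\mathbb Z^d$, then along every mesh sequence the error of every polynomial filter of sufficiently high degree diverges polynomially. 2) If it has such an atlas, then for every Riemannian metric there are meshes on which all polynomial filters are transferable. 3) On triangulated surfaces of non-zero Euler characteristic, such as the sphere, no non-negative edge weights make the outputs of even one cubic filter converge.

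## 1 Introduction

A spectral graph convolutional neural network (GCNN) is built from filters $h(\mathbf\Delta)$, where $h$ is a scalar function and $\mathbf\Delta$ is a graph shift operator (GSO). Polynomial filters [4] are a standard choice, since they are local and need no eigendecomposition. When two graphs discretize the same surface, a filter should act on both in nearly the same way. This property is called *transferability* [12].

Mesh Laplacians approximate an unbounded operator, so they lie outside classical graphon theory. To include them, Maskey, Levie and Kutyniok [13] introduced *unbounded graphon shift operators* and tested convergence on Paley–Wiener spaces. Their Theorem 5.11 gives transferability for filters that *approximately commute* with the spectral projections. Their Claim 5.9 supplies one example: polynomial filters of the (suitably scaled) finite difference Laplacian on the circle.

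One might expect the same on any manifold, once the nodes and weights are chosen well enough. We show that this is false. Whether a good choice exists depends only on the underlying smooth manifold, and on the sphere there is none.

### 1.1 Comparison with Other Works

Convergence results for filters on sampled manifolds [10, 12, 19] treat filters that are bounded or Lipschitz on the spectrum, unlike polynomials of high degree. Green, Balakrishnan and Tibshirani [6] estimate quadratic forms of powers of random geometric graph Laplacians. On manifolds their optimal rates stop at the third power, and they give no corresponding lower bound.

The negative results that we know of concern particular graphs or particular weights. Wardetzky et al. [20] show that some triangulations admit no Laplacian that is symmetric, local, positive and exact on linear functions. That obstruction disappears for Delaunay triangulations. Hildebrandt, Polthier and Wardetzky [9] show that the cotangent Laplacian need not be consistent in $L^2$. Koke et al. [11] show that standard architectures are discontinuous when clusters of nodes collapse. In our lower bounds the nodes, masses, weights and sampling cells may all be chosen in the filter's favor.

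The result closest in spirit is due to Gu, He and Qin [7]: their manifold splines exist exactly on manifolds with an affine atlas. There, a spline is polynomial in local charts by definition. Here no charts are given, and we construct them from a norm bound on powers of a matrix.

### 1.2 Summary of the Main Contributions

A *lattice structure* on a $d$-manifold is an atlas whose transition maps are affine maps preserving $\mathbb Z^d$. The following statement is made precise in Theorems 4.1 and 4.2.

**Theorem 1.1 (informal).** *A closed Riemannian manifold has a mesh sequence on which all polynomial filters are transferable if and only if it has a lattice structure. Otherwise, a filter of degree $k>k_0$ has error at least $c\,n^{2(k-k_0)/d}$ on every sufficiently fine mesh with $n$ nodes. The threshold $k_0$ depends only on the dimension and the mesh quality.*

For triangle meshes the threshold is explicit and does not depend on the mesh quality (Theorem 4.6).

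**Theorem 1.2 (informal).** *On a closed surface other than the torus and the Klein bottle, a polynomial filter of degree $k\ge3$ has output error at least $c\,n^{k-3}$ on every sufficiently fine triangle mesh with $n$ nodes and non-negative weights.*

### 1.3 Overview

Section 2 defines meshes and lattice structures. Section 3 introduces the transferability error and the local limits of meshes, and states our rigidity results for these limits. Section 4 contains the main theorems. The longer proofs are in the Appendix.

## 2 Meshes and Lattice Structures

Throughout, $\mathcal M$ is a closed connected smooth Riemannian manifold of dimension $d$ and volume one, and $\mathcal L=-\operatorname{div}\nabla$. The Paley–Wiener space $PW(\lambda)$ is the span of the eigenfunctions with eigenvalue at most $\lambda$, and $P_\lambda$ is the orthogonal projection onto it. Since $\mathcal LP_\lambda$ has a smooth kernel, $\mathcal L$ is an unbounded graphon shift operator. Filters are real-valued.

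### 2.1 Mesh Shift Operators

**Definition 2.1.** Let $A\ge3$. An *$A$-mesh of size $\varepsilon$* consists of nodes $V\subset\mathcal M$, masses $m_x\in[1/A,A]$, real weights $w_{xy}=w_{yx}$, and probability measures $\nu_x$, for $x,y\in V$, with the following properties.

- **(M1)** Distinct nodes are at distance at least $\varepsilon/A$, and every point is within distance $\varepsilon$ of a node.
- **(M2)** We have $|w_{xy}|\le A$, and $w_{xy}=0$ unless $0<\operatorname{dist}(x,y)\le A\varepsilon$.
- **(M3)** Every finitely supported $u:V\to\mathbb R$ satisfies
$$\sum_{x,y}w_{xy}(u(x)-u(y))^2\ge \frac1A\sum_{\operatorname{dist}(x,y)<3\varepsilon}(u(x)-u(y))^2 .$$
- **(M4)** Either $\nu_x=\delta_x$ for all $x$ (*point sampling*), or each $\nu_x$ is the normalized volume of a cell $Z_x$ (*cell sampling*). The cells partition $\mathcal M$ up to null sets. The cell $Z_x$ lies in $\overline B(x,A\varepsilon)$, has volume $m_x\varepsilon^d$, and has perimeter at most $A\varepsilon^{d-1}$.

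The GSO and the sampling operator are
$$\mathbf\Delta u(x)=\frac1{\varepsilon^2m_x}\sum_yw_{xy}(u(x)-u(y)),\qquad Sf(x)=\int f\,d\nu_x .$$
Graph signals carry the norm $\|u\|^2=\varepsilon^d\sum_xm_x|u(x)|^2$. The operator $\mathbf\Delta$ is then self-adjoint, and
$$0\le\mathbf\Delta\le C\varepsilon^{-2},\qquad |u(x)|\le C\varepsilon^{-d/2}\|u\|,\qquad n:=|V|\asymp\varepsilon^{-d}. \tag{1}$$
Condition (M3) is the usual stability requirement. It permits negative weights, and it holds for cotangent weights on shape-regular triangulations.

### 2.2 Lattice Structures

**Definition 2.2.** A *lattice structure* on $\mathcal M$ is an atlas of smooth charts whose transition maps are locally of the form $z\mapsto Bz+b$, with $B\in GL_d(\mathbb Z)$ and $b\in\mathbb Z^d$.

These are the integral-integral affine structures of [8]. They need not be related to the metric. Tori, the Klein bottle and mapping tori of linear torus automorphisms have them.

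No closed manifold with finite fundamental group has one, since the developing map would be a local diffeomorphism from a closed manifold to $\mathbb R^d$. By Benzécri's theorem (see [14]), a closed surface with an affine atlas has Euler characteristic zero.

## 3 The Transferability Framework

### 3.1 The Transferability Error

**Definition 3.1.** Put $S_\lambda=SP_\lambda$. The *transferability error* of a filter $h$ on a mesh $G$ is
$$\operatorname{Err}_\lambda(h,G)=\|S_\lambda^*h(\mathbf\Delta)S_\lambda-h(\mathcal L)P_\lambda\|_{L^2\to L^2}.$$

For cell sampling with equal masses, this is the setting of [13], which allows any atom-free standard probability space and any partition into sets of equal measure. In that case $S^*$ is signal induction, and $S^*h(\mathbf\Delta)S$ is the induced operator $T_{W_{nh(\mathbf\Delta)}}$.

The meshes converge to $\mathcal L$ when the error of $h(t)=t$ tends to zero for all $\lambda$. Given this, [13, Lemma 5.7] shows that a filter with $h(0)=0$ approximately commutes with the spectral projections exactly when its error tends to zero for all $\lambda$.

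### 3.2 Blow-Ups of Meshes

Definition 2.1 also makes sense on $\mathbb R^d$ with $\varepsilon=1$. We call the result a *Euclidean $A$-mesh* and denote its GSO by $L$.

Let $G_i$ be $A$-meshes of sizes $\varepsilon_i\to0$, and let $z_i\in\mathcal M$. View $G_i$ in the *rescaled normal coordinates* $y\mapsto\exp_{z_i}(\varepsilon_iy)$. Along a subsequence, the nodes can be enumerated so that positions, masses, weights and sampling measures converge in every bounded region. For cell sampling, the perimeter bound lets us assume that the indicators of the cells converge in $L^1$, so the limit cells again form a partition.

Conditions (M1)–(M4) pass to the limit. We call the resulting Euclidean $A$-mesh a *blow-up* of $(G_i)$. In the same way, every sequence of Euclidean $A$-meshes has a convergent subsequence.

**Lemma 3.2.** *For every $l$ there is $\lambda=\lambda(\mathcal M,l)$ with the following property. Given a blow-up and a polynomial $p$ of degree at most $l$, there are $f_i\in PW(\lambda)$ with $\|f_i\|\le C_p\varepsilon_i^{-l}$ such that, at every node and for every $j\ge0$,*
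$$\varepsilon_i^{2j}\mathbf\Delta_i^jSf_i\to L^jSp .$$

*Proof.* Finite sums of eigenfunctions are dense in $C^l(\mathcal M)$. By compactness, some $PW(\lambda)$ therefore maps onto the $l$-jets at every point, with uniformly bounded right inverses. Choose $f_i$ with jet $p(\cdot/\varepsilon_i)$ in normal coordinates at $z_i$.

Since $PW(\lambda)$ is finite-dimensional, $\|f_i\|_{C^{l+1}}\le C_p\varepsilon_i^{-l}$. Hence $f_i(\exp_{z_i}\varepsilon_iy)=p(y)+O(\varepsilon_i|y|^{l+1})$, and the claim follows from (M2). ∎

### 3.3 Rigidity of Blow-Ups

**Definition 3.3.** On a Euclidean mesh, let $E_\xi(x)=\int e^{\xi\cdot z}\,d\nu_x(z)$ for $\xi\in\mathbb C^d$. The *local symbol* at $x$ is the germ at $\xi=0$ of
$$\Lambda_x(\xi)=\frac{LE_\xi(x)}{E_\xi(x)}=\sum_\alpha a_\alpha(x)\,\xi^\alpha .$$
The mesh is *homogeneous of order $l$* if $a_\alpha(x)$ is independent of $x$ for all $|\alpha|\le l$.

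We need a Liouville theorem that allows negative weights. It is proved in Appendix A.1.

**Lemma 3.4.** *On a Euclidean mesh, a bounded function $u$ with $L^ju=0$ for some $j\geq1$ is constant.*

**Lemma 3.5.** *If, for some $j\ge1$, we have $L^jSp=0$ for all polynomials $p$ of degree at most $l$, then the mesh is homogeneous of order $l$.*

*Proof.* Multiplying the numerator and denominator of $\Lambda_x$ by $e^{-\xi\cdot x}$ shows that each $a_\alpha$ is bounded. Also $a_0=0$. Put $p_\alpha(z)=z^\alpha/\alpha!$. Comparing coefficients in $LE_\xi(x)=\Lambda_x(\xi)E_\xi(x)$ gives
$$LSp_\alpha=a_\alpha+\sum_{\beta\le\alpha,\ \beta\ne\alpha}a_\beta\,Sp_{\alpha-\beta}.$$
Let $|\alpha|\le l$. By induction, the $a_\beta$ in the sum are constants. Applying $L^j$ gives $L^ja_\alpha=0$, so $a_\alpha$ is constant by Lemma 3.4. ∎

The next two results are proved in Appendices A.2 and A.3.

**Proposition 3.6.** *If a Euclidean mesh is homogeneous of every order, then the barycenter map $x\mapsto b_x=\int z\,d\nu_x(z)$ is a bijection onto a coset of a full-rank lattice.*

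**Proposition 3.7.** *There is $l=l(d,A)$ with the following property. If all blow-ups of some sequence of $A$-meshes of $\mathcal M$, with sizes tending to zero, are homogeneous of order $l$, then $\mathcal M$ has a lattice structure.*

## 4 Main Results on Transferability

### 4.1 Non-Transferability Without a Lattice Structure

**Theorem 4.1.** *For all $d$ and $A$ there is $k_0=k_0(d,A)$ such that the following holds. Suppose that $\mathcal M$ has no lattice structure. Then there is $\lambda>0$ such that, for every polynomial $h$ of degree $k>k_0$, there are $c,\varepsilon_0>0$ with*
$$\operatorname{Err}_\lambda(h,G)\ge c\,\varepsilon^{-2(k-k_0)}$$
*for every $A$-mesh $G$ of $\mathcal M$ of size $\varepsilon\le\varepsilon_0$.*

*Proof.* Take $l$ from Proposition 3.7 and $\lambda$ from Lemma 3.2, and put $k_0=l+d/2$. We claim that all sufficiently fine $A$-meshes satisfy
$$\|\mathbf\Delta^kS_\lambda\|\ge c\,\varepsilon^{k_0-2k}. \tag{2}$$
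Otherwise there are meshes with $\varepsilon_i\to0$ and $\varepsilon_i^{2k-k_0}\|\mathbf\Delta_i^kS_\lambda\|\to0$. Take any blow-up and any polynomial $p$ of degree at most $l$. By (1), the functions of Lemma 3.2 satisfy
$$|\varepsilon_i^{2k}\mathbf\Delta_i^kSf_i(x)|\le C\varepsilon_i^{2k-d/2-l}\|\mathbf\Delta_i^kS_\lambda\|\to0 .$$
Thus $L^kSp=0$. Lemma 3.5 and Proposition 3.7 now give a lattice structure, a contradiction.

By (1), $\mathbf\Delta^{2k}\le C\varepsilon^{-2k}\mathbf\Delta^k$. Hence (2) gives
$$\|S_\lambda^*\mathbf\Delta^kS_\lambda\|\ge c\,\varepsilon^{2k}\|\mathbf\Delta^kS_\lambda\|^2\ge c\,\varepsilon^{2k_0-2k}.$$
After replacing $h$ by $-h$ if necessary, $h(t)\ge ct^k-C$ for $t\ge0$. The theorem follows because $\|S_\lambda\|$ and $\|h(\mathcal L)P_\lambda\|$ are bounded independently of the mesh. ∎

The error is always $O(\varepsilon^{-2k})$, so the exponent is optimal up to an additive constant independent of $k$. Since the induced filters diverge in norm, they are not a Cauchy sequence. Transferability between pairs of meshes therefore fails as well.

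### 4.2 Transferability With a Lattice Structure

A spectral convolutional network $\phi$ is a finite composition of filters, linear combinations of features and pointwise activations. We write $\phi_{\mathbf\Delta}$ and $\phi_{\mathcal L}$ for its realizations on a mesh and on $\mathcal M$.

**Theorem 4.2.** *Suppose that $\mathcal M$ has a lattice structure, and fix either kind of sampling. Then, for some $A$, there are $A$-meshes $G_N$ of sizes $\varepsilon_N\to0$, with equal masses and non-negative weights, such that*
$$\operatorname{Err}_\lambda(h,G_N)=O(\varepsilon_N)$$
*for every polynomial $h$ and every $\lambda$. Moreover, for every network $\phi$ with polynomial filters and smooth activations, and every smooth real input $f$,*
$$\max_x|\phi_{\mathbf\Delta_N}(Sf)(x)-S\phi_{\mathcal L}(f)(x)|=O(\varepsilon_N).$$

The proof is in Appendix A.4. Together, the two theorems give the exact range of the example in [13].

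**Corollary 4.3.** *The following are equivalent.*

1. *$\mathcal M$ has a lattice structure.*
2. *For some $A$, there are $A$-meshes with cell sampling, equal masses and sizes tending to zero, which converge to $\mathcal L$ and on which all monomials $t^k$, $k\ge1$, approximately commute with the spectral projections.*
3. *For some $A$, there are $A$-meshes with sizes tending to zero along which $\operatorname{Err}_\lambda(h,\cdot)$ is bounded for each polynomial $h$ and each $\lambda$.*

*Proof.* Theorem 4.2 and Subsection 3.1 give $1\Rightarrow2\Rightarrow3$. Theorem 4.1 gives $3\Rightarrow1$. ∎

### 4.3 Cubic Filters on Triangulated Surfaces

**Definition 4.4.** An $A$-mesh of a surface is *triangular* if:

- it uses point sampling;
- its nodes are the vertices of a geodesic triangulation with edge lengths at most $A\varepsilon$ and angles at least $1/A$;
- its weights are non-negative and vanish off the edges.

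This includes cotangent weights with lumped masses on shape-regular Delaunay triangulations. Blow-ups of triangular meshes are triangular. The next lemma is proved in Appendix A.5.

**Lemma 4.5.** *A Euclidean triangular mesh that is homogeneous of order $5$ is homogeneous of every order.*

**Theorem 4.6.** *Let $\mathcal M$ be a surface of non-zero Euler characteristic. There is $\lambda>0$ such that, for every $A$ and every polynomial $h$ of degree $k\ge3$, there are $c,\varepsilon_0>0$ with*
$$\|h(\mathbf\Delta)S_\lambda-S\,h(\mathcal L)P_\lambda\|\ge c\,\varepsilon^{6-2k}$$
*for every triangular $A$-mesh of size $\varepsilon\le\varepsilon_0$.*

*Proof.* Take $\lambda$ from Lemma 3.2 with $l=5$. Suppose that the left-hand side is $o(\varepsilon_i^{6-2k})$ along a sequence with $\varepsilon_i\to0$. For any blow-up and any $p$ of degree at most $5$, the functions of Lemma 3.2 satisfy, by (1),
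$$\varepsilon_i^{2k}h(\mathbf\Delta_i)Sf_i(x)=\varepsilon_i^{2k}Sh(\mathcal L)f_i(x)+o(1)=O(\varepsilon_i^{2k-5})+o(1)\to0 .$$
The left-hand side tends to a non-zero multiple of $L^kSp(x)$. By Lemmas 3.5 and 4.5, all blow-ups are homogeneous of every order. Proposition 3.7 then contradicts Benzécri's theorem. ∎

On the round sphere, the spherical harmonics of degree at most five realize all $5$-jets, so the failure is already visible on these signals.

## 5 Conclusions

Transferability of all polynomial filters forces the meshes to look locally like lattices, and these local lattices glue to a lattice structure. Conversely, such a structure suffices for every metric. Among closed surfaces, the example of [13] therefore extends to the torus and the Klein bottle and to no others.

Our lower bounds concern quasi-uniform meshes with bounded neighborhoods. They do not cover graphs whose neighborhoods grow with $n$, or bounded filters. The threshold $k_0(d,A)$ comes from compactness and is not explicit. We do not know whether the outputs of quadratic filters can converge on triangular meshes of the sphere.

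## Appendix A: Proofs

### A.1 Proof of Lemma 3.4

We use the compactness method of Avellaneda and Lin [1], together with the following theorem of Giaquinta and Giusti [5] (see [3] for the equivalent forms of its hypothesis).

> Suppose that $v\in H^1(B_1)$ satisfies $\int_U|\nabla v|^2\le Q\int_U|\nabla(v+\varphi)|^2$ for all open $U\Subset B_1$ and all $\varphi\in H_0^1(U)$. Then $\|v\|_{C^\kappa(B_{1/4})}\le C\|v\|_{L^2(B_1)}$, where $\kappa>0$ and $C$ depend only on $d$ and $Q$.

Constants below depend only on $d$ and $A$.

*Step 1: two energy inequalities.* Put
$$\mathcal E(u,v)=\tfrac12\sum_{x,y}w_{xy}(u(x)-u(y))(v(x)-v(y)),\qquad \mathcal D(u;X)=\sum_{x\in V\cap X}\ \sum_{|y-x|\le A}(u(x)-u(y))^2 .$$
By (M1), nodes at distance at most $A$ are joined by chains of bounded length with steps shorter than $3$. So (M3) gives $\mathcal D(\varphi;\mathbb R^d)\le C\mathcal E(\varphi,\varphi)$ for finitely supported $\varphi$.

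Let $u$ be real with $Lu=0$, and let $\bar u$ be its extension that is constant on Voronoi cells. For finitely supported $\eta$ we have $\mathcal E(u,\eta^2u)=0$, and hence
$$\mathcal E(\eta u,\eta u)=\tfrac12\sum_{x,y} w_{xy}u(x)u(y)(\eta(x)-\eta(y))^2 .$$
Apply this to $u-c$ with a Lipschitz cutoff. For every center $z$, constant $c$ and radius $r\ge4A$, we obtain
$$\mathcal D(u;B_r(z))\le Cr^{-2}\int_{B_{3r}(z)}(\bar u-c)^2. \tag{3}$$
Also $\mathcal E(\varphi,\varphi)=\mathcal E(u+\varphi,\varphi)$ for finitely supported $\varphi$. By Cauchy–Schwarz,
$$\mathcal D(\varphi;\mathbb R^d)\le C\,\mathcal D(u+\varphi;\operatorname{supp}\varphi). \tag{4}$$

*Step 2: decay of oscillation.* Let $\Omega(r)^2=\min_cr^{-d}\int_{B_r}(\bar u-c)^2$. We claim that, for a sufficiently small $\theta=\theta(d,A)$,
$$\Omega(\theta r)\le\tfrac12\Omega(3r)\quad\text{for all large }r. \tag{5}$$
Suppose that this fails along a sequence $r\to\infty$. Put $u_r=(u-c_r)/\Omega(3r)$, where $c_r$ is the mean of $\bar u$ on $B_{3r}$, and put $v_r(z)=\bar u_r(rz)$. Then $\|v_r\|_{L^2(B_3)}=1$. By (3), the measures $\mu_r(X)=r^{2-d}\mathcal D(u_r;rX)$ are bounded on $B_1$.

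Splitting a translation into steps of length at most $1/r$ gives
$$\int_U|v_r(z+t)-v_r(z)|^2\,dz\le C(|t|+1/r)^2\mu_r(B_1) \tag{6}$$
for $U\Subset B_1$ and small $|t|$ and $1/r$. By the Kolmogorov–Riesz theorem, a subsequence of $v_r$ converges in $L^2_{\rm loc}(B_1)$ to some $v\in H^1(B_1)$. We may also assume that $\mu_r\to\mu$ vaguely.

By (3) and the Poincaré inequality, $\mu(B_s(z))\le C\int_{B_{3s}(z)}|\nabla v|^2$ whenever $B_{3s}(z)\Subset B_1$. A covering argument gives $\mu\le C|\nabla v|^2dz$.

Let $U\Subset B_1$ be open. Take $\varphi,\zeta\in C_c^\infty(U)$ with $0\le\zeta\le1$ and $\zeta=1$ on $\operatorname{supp}\varphi$, and take a smooth function $g$. Apply (4) to $u_r$ and
$$\varphi_r(x)=\zeta(x/r)\big(g(x/r)-u_r(x)\big).$$
Here $u_r+\varphi_r=\zeta g+(1-\zeta)u_r$. Estimate the left side of (4) from below by the argument for (6), and use the discrete product rule on the right side. In the limit,
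$$\int|\nabla(\zeta(g-v))|^2\le C\int_U\Big(|\nabla g|^2+(1-\zeta)^2|\nabla v|^2+|\nabla\zeta|^2(g-v)^2\Big).$$
Let $g\to v+\varphi$ in $H^1$. The last term disappears because $\varphi\nabla\zeta=0$. Letting $\zeta\uparrow1_U$ then gives
$$\int|\nabla\varphi|^2\le C\int_U|\nabla(v+\varphi)|^2 .$$
By the triangle inequality and density, $v$ satisfies the hypothesis of the quoted theorem. Therefore $\limsup\Omega(\theta r)/\Omega(3r)\le C\theta^\kappa$, which is a contradiction for small $\theta$. This proves (5).

*Step 3: conclusion.* If $u$ is bounded, so is $\Omega$. Iterating (5) shows that $\Omega(r)=0$ for large $r$, so $u$ is constant.

Now let $u$ be bounded with $L^ju=0$ and $j\ge2$. Then $L^{j-1}u$ is a constant $c$, and $c=Lv$ with $v$ bounded. By the symmetry of the weights, $\sum_{x\in B_r}m_xLv(x)=O(r^{d-1})$. Thus $c=0$, and induction on $j$ finishes the proof. ∎

### A.2 Proof of Proposition 3.6

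The graph of non-zero weights is connected, by Lemma 3.4 applied to the indicator of a component.

*Point sampling.* Define the *stencil* $\sigma_x=m_x^{-1}\sum_yw_{xy}\delta_{y-x}$. Then
$$\Lambda_x(\xi)=\int(1-e^{\xi\cdot z})\,d\sigma_x(z). \tag{7}$$
Since exponentials are linearly independent, all stencils are equal. Their common support is symmetric. By connectedness, $V$ is a coset of the group that this support generates. By (M1), this group is a full-rank lattice.

*Cell sampling.* We proceed in three steps.

*Step 1: the common symbol $\Lambda$ is entire.* Fix a node $x_0$. By analytic continuation, $LE_\xi=\Lambda(\xi)E_\xi$ whenever $E_\xi(x_0)\ne0$, where $\Lambda(\xi)=LE_\xi(x_0)/E_\xi(x_0)$.

The function $E_\xi$ has finite norm $\sup_x|E_\xi(x)|e^{-x\cdot\operatorname{Re}\xi}$. For this weighted norm, $L$ has operator norm at most $Ce^{A|\operatorname{Re}\xi|}$. Hence $|\Lambda(\xi)|\le Ce^{A|\operatorname{Re}\xi|}$. By Riemann's extension theorem, $\Lambda$ is entire, and the eigenvalue equation holds for all $\xi$.

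Put $s(\xi)=\Lambda(i\xi)$ for $\xi\in\mathbb R^d$. By Cauchy's estimates, $s$ and all its derivatives are bounded. Let $s(D)$ be the associated Fourier multiplier. Fourier inversion gives, for Schwartz functions $f$,
$$LSf=S\,s(D)f. \tag{8}$$

*Step 2: the partition is periodic.* For real $\xi$ let $F_\xi=\sum_xE_{i\xi}(x)1_{Z_x}$. By (8) and the symmetry of $L$,
$$\int F_\xi\,\overline{s(D)f}=\sum_xm_xE_{i\xi}(x)\,\overline{LSf(x)}=s(\xi)\int F_\xi\,\bar f .$$
So the Fourier transform of $q_\xi(z)=e^{-i\xi\cdot z}F_\xi(z)$ is supported in $\{\eta:\overline{s(\xi+\eta)}=s(\xi)\}$. Moreover,
$$q_\xi(z)=\int e^{i\xi\cdot(z'-z)}\,d\nu_x(z')\qquad(z\in Z_x), \tag{9}$$
so $\xi\mapsto q_\xi$ is entire with values in $L^\infty$. Define the closed set
$$\Pi=\{\eta\in\mathbb R^d:\overline{s(\xi+\eta)}=s(\xi)\text{ for all }\xi\in\mathbb R^d\}.$$
If $\eta\notin\Pi$, then $\hat q_\xi$ vanishes on a fixed neighborhood of $\eta$ for a non-empty open set of $\xi$. By analyticity it vanishes there for all $\xi$. Thus every $\hat q_\xi$ is supported in $\Pi$.

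Since $q_0=1$, we have $0\in\Pi$. Hence $s$ is real and $\Pi$ is its group of periods. Let $\Gamma=\{\gamma:\gamma\cdot\Pi\subset2\pi\mathbb Z\}$.

A bounded function with spectrum in a closed subgroup is invariant under the annihilator of that subgroup, because closed subgroups are sets of spectral synthesis [17, §7.5]. So every $q_\xi$ is $\Gamma$-invariant. By (9), for $\gamma\in\Gamma$ and almost every $z$, the cell containing $z+\gamma$ is the translate by $\gamma$ of the cell containing $z$. Thus $\Gamma$ permutes the cells.

*Step 3: there is only one orbit.* The cells are bounded, so $\Gamma$ acts freely on them. It is therefore countable, and since it is closed, it is discrete.

The smooth function $s$ on the torus $\mathbb R^d/\Pi$ has an absolutely convergent expansion $\sum_{\gamma\in\Gamma}c_\gamma e^{i\gamma\cdot\xi}$. By (8), $LSf(x)$ is a combination of the averages of $f$ over the cells $Z_x+\gamma$. The cells are disjoint, so $w_{xy}=0$ unless $Z_y$ is one of them.

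By connectedness, all cells are $\Gamma$-translates of one cell. They cover $\mathbb R^d$, so $\Gamma$ has full rank. ∎

### A.3 Proof of Proposition 3.7

The lattices in Proposition 3.6 have covering radius at most $A+1$ and, by (M1), covolume bounded below. Choosing a reduced basis, we can write each of the cosets as $a^{-1}(\mathbb Z^d)$, where $a$ is affine and
$$\|Da\|,\ \|(Da)^{-1}\|\le K=K(d,A).$$

Call a family of points $(b_x)$ *$(R,\delta)$-regular* if there are such a map $a$ and an injective labelling $\ell(x)\in\mathbb Z^d$ of the indices with $b_x\in B_R$, such that $|\ell(x)-a(b_x)|<\delta$ and every point of $\mathbb Z^d\cap a(B_{R/2})$ is a label. In Step 2 we fix a large $R$ and a small $\delta$, depending only on $d$ and $K$.

*Step 1: finite order suffices.* There is $l$ such that every Euclidean $A$-mesh that is homogeneous of order $l$ has $(2R,\delta/2)$-regular barycenters. Otherwise, counterexamples with $l\to\infty$ would have a subsequential limit that is homogeneous of every order. Its barycenters form a lattice coset by Proposition 3.6, so the counterexamples would eventually be regular.

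Take this $l$, and a mesh sequence as in the statement. On $\mathcal M$, put $b_x=\exp_x\int\exp_x^{-1}d\nu_x$. For all large $i$, the barycenters of $G_i$ are $(R,\delta)$-regular in rescaled normal coordinates at every $z\in\mathcal M$. Indeed, a sequence of exceptional points would give a blow-up that is not $(2R,\delta/2)$-regular.

Fix a large $i$, measure distances in units of $\varepsilon_i$, and denote the affine maps and labellings by $a_z$ and $\ell_z$.

*Step 2: charts.* Fix a non-negative $\chi\in C_c^\infty((-1,1))$ that equals $1$ near $0$. For $p\in B(z,1)$ put
$$\Phi_z(p)=\frac{\sum_x\chi(\operatorname{dist}(p,b_x)/r_0)\,\ell_z(x)}{\sum_x\chi(\operatorname{dist}(p,b_x)/r_0)} .$$
First consider the Euclidean metric and the exact coset $a_z^{-1}(\mathbb Z^d)$. Since $\int y\,\chi(|y|)\,dy=0$, Poisson summation shows that $\Phi_z-a_z\to0$ in $C^1$ as $r_0\to\infty$, uniformly over the admissible $a_z$. Fix $r_0$ so that the derivatives differ by less than $1/(4K)$.

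Next fix $R\geq10$ so large that $a_z(B_{R/2})$ always contains a cube $Q_z$ with integer corners that contains $a_z(B_{r_0+2})$. If $\delta$ is small and $i$ is large, the actual map $\Phi_z$ satisfies $\|D\Phi_z-Da_z\|<1/(2K)$. It is therefore a smooth chart on $B(z,1)$.

Suppose that $B(z,1)$ meets $B(z',1)$. The map $T=\ell_{z'}\circ\ell_z^{-1}$ is defined on $Q_z\cap\mathbb Z^d$. For large $i$, the change of normal coordinates is uniformly close to an isometry. Decreasing $\delta$ if necessary, we find that $T$ is within $1/5$ of an affine map.

All pure and mixed second differences of $T$ are then integer vectors of length less than one, so they vanish. Thus $T$ is affine with integer coefficients. On the overlap, $\Phi_z$ and $\Phi_{z'}$ are convex combinations of labels with the same coefficients, so $\Phi_{z'}=T\circ\Phi_z$. Exchanging $z$ and $z'$ shows that $T^{-1}$ also has integer coefficients. ∎

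### A.4 Proof of Theorem 4.2

The lattice charts define a density $\omega$ that is Lebesgue measure in each chart. By Moser's theorem [15], two smooth positive densities of equal total mass on a closed connected manifold differ by a diffeomorphism. We may therefore transport the lattice structure so that $\omega$ is a constant multiple of the Riemannian volume. In the charts we then have $\mathcal L=-\sum\partial_ig^{ij}\partial_j$.

Put $\tau=1/N$, and let $V_N$ be the set of points with coordinates in $\tau\mathbb Z^d$. This does not depend on the chart. With $n=|V_N|$, Riemann sums give $n\tau^d=\omega(\mathcal M)+O(\tau)$. Take $\varepsilon_N=C_0\tau$ with $C_0$ large, and $m_x=1/(n\varepsilon_N^d)$.

We write $f_N\approx f$ if $\|f_N-f\|_{C^q}=O(\tau)$ for every $q$.

*Step 1: weights.* We use the decomposition of Motzkin and Wasow [16]. The matrices $\gamma\otimes\gamma$, $\gamma\in\mathbb Z^d$, generate a dense subcone of the positive semidefinite cone. A positive definite matrix is thus interior to the cone generated by finitely many of them, and we may include the standard basis vectors. Nearby matrices are combinations of these generators with strictly positive, smoothly varying coefficients.

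A partition of unity gives a finite sum
$$g^{-1}=\sum_\beta c_\beta\,\gamma_\beta\otimes\gamma_\beta .$$
Here $c_\beta\ge0$ is smooth and compactly supported in a chart, and $\gamma_\beta$ is a constant integer vector in that chart. Near each point, the coefficients belonging to some basis of $\mathbb Z^d$ are bounded below. Define
$$\mathcal L_Nf(z)=\tau^{-2}\sum_{\beta}\sum_\pm c_\beta(z\pm\tau\gamma_\beta/2)\big(f(z)-f(z\pm\tau\gamma_\beta)\big).$$
On $V_N$ this is a GSO $\mathbf\Delta_N$ with symmetric non-negative weights that satisfy (M2) and (M3).

By Taylor's formula, $f_N\approx f$ implies $\mathcal L_Nf_N\approx\mathcal Lf$. The relation $\approx$ is also preserved by linear combinations and smooth activations. It therefore suffices to show that every smooth $f$ satisfies
$$Sf=f_N|_{V_N}\quad\text{for some }f_N\approx f. \tag{10}$$
Indeed, (10) gives the statement about networks. It also gives $\langle Sf,S\tilde f\rangle=\langle f,\tilde f\rangle+O(\tau)$ for smooth $f,\tilde f$, and hence the bound on $\operatorname{Err}_\lambda$.

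For point sampling, (10) is trivial. The remaining steps construct suitable cells.

*Step 2: preliminary cells.* Take a finite lattice atlas $(U_\alpha)_{\alpha\le r}$, and let $|\cdot|_\alpha$ be the maximum norm in chart $\alpha$. Choose a continuous $t^0:\mathcal M\to[0,1]^r$ with $\operatorname{supp}t^0_\alpha\subset U_\alpha$ and $\max_\alpha t^0_\alpha=1$. In Step 3 we replace it by a smooth map $t$ with the same properties and no larger supports.

Given $z\in\mathcal M$, take the first $\alpha$ for which some node $x$ satisfies $|z-x|_\alpha<\tau t_\alpha(z)/2$, and assign $z$ to this node. This partitions $\mathcal M$, up to a null set, into sets $Z'_x$ with
$$B(x,c\tau)\subset Z'_x\subset B(x,C\tau).$$

Cover $\mathcal M$ by finitely many small coordinate balls, each contained in every $U_\alpha$ for which it meets $\operatorname{supp}t^0_\alpha$. In such a ball,
$$1_{Z'_x}(x+\tau v)=F(v,t(x+\tau v)),$$
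where $F$ does not depend on $x$ or $N$. For each value of $t$ that occurs, $F(\cdot,t)$ is the indicator of a fundamental domain of $\mathbb Z^d$, and these domains are uniformly bounded. On a large ball in $v$, the function $F$ is a polynomial in finitely many indicators $Y_i=1[H_i>0]$, where
$$H_i(v,t)=\kappa_i\cdot v-k_i\pm t_{\alpha_i}/2,\qquad \kappa_i\in\mathbb Z^d\setminus\{0\},\quad k_i\in\mathbb Z .$$
In particular, $\partial Z'_x$ lies in boundedly many nearly flat hypersurfaces, so $Z'_x$ has perimeter $O(\tau^{d-1})$.

For all $z\in\mathcal M$ define
$$\mathcal B_\tau f(z)=\int f(z+\tau v)\,F(v,t(z+\tau v))\,dv .$$
This is independent of the chart. We have $\mathcal B_0=I$, and $\mathcal B_\tau f(x)=\tau^{-d}\int_{Z'_x}f\,d\omega$ at every node.

*Step 3: smoothness.* We choose $t$ so that
$$\|(\mathcal B_\tau-I)f\|_{C^q}\le C_q\tau\|f\|_{C^{q+1}}\quad\text{for all }q. \tag{11}$$
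For each minimal linear relation $\sum_{i\in J}\mu_i\kappa_i=0$, the sum $\sum_{i\in J}\mu_iH_i$ is an affine function $b_J$ of $t$ alone. Triangulate $[0,1]^r$ so that none of these finitely many functions changes sign on a simplex.

Let $(\psi_a)$ be a smooth partition of unity, indexed by the vertices $a$, with $\psi_a$ supported in the preimage under $t^0$ of the open star of $a$. Put $t=\sum_a\psi_a\,a$. Near any $z_0$, the map $t$ takes values in the smallest closed simplex containing $t^0(z_0)$. Hence $t_\alpha$ is $0$ or $1$ wherever $t^0_\alpha$ is. Also, each $b_J\circ t$ is either non-negative or non-positive near $z_0$.

We now use the relations of Varchenko and Gelfand [18] between Heaviside functions. Choose the sign of the relation so that $b_J\circ t\le0$ near $z_0$. Then
$$\prod_{i\in J}1[\mu_iH_i>0]=0 .$$
Off the zero sets of the $H_i$, each factor is $Y_i$ or $1-Y_i$. So $\prod_{i\in J}Y_i$ is a linear combination of shorter products. By induction, near $z_0$ the function $F$ is a linear combination of products $\prod_{i\in I}Y_i$ with linearly independent $(\kappa_i)_{i\in I}$.

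Insert into $\mathcal B_\tau$ a smooth cutoff in $v$ that equals one on the support of $F$. For small $\tau$, the functions $v\mapsto H_i(v,t(z+\tau v))$, $i\in I$, can be completed by linear functions to coordinates that depend smoothly on $(z,\tau)$. In these coordinates the product is the indicator of a fixed set.

Thus $\mathcal B_\tau f(z)$ is locally a finite sum of integrals
$$\int f\big(z+\tau\,v(z,\tau,y)\big)\,\vartheta(z,\tau,y)\,dy$$
over fixed bounded sets, with $v$ and $\vartheta$ smooth. Differentiating in $z$ and $\tau$ proves (11).

*Step 4: equal volumes.* By (11), $\|(I-\mathcal B_\tau)^j1\|_{C^q}\le C_{j,q}\tau^j$. Let $j_N\to\infty$ so slowly that $C_{j,q}\le\tau^{-1/2}$ for $j,q\le j_N$, and put
$$\varrho'_N=\sum_{0\le j<j_N}(I-\mathcal B_\tau)^j1 .$$
Then $\varrho'_N\approx1$, and $1-\mathcal B_\tau\varrho'_N=(I-\mathcal B_\tau)^{j_N}1$ decays faster than every power of $\tau$. Add to $\varrho_N'$ a correspondingly small multiple of a bump function in each ball $B(x,c\tau)$. This gives $\varrho_N\approx1$ with $\mathcal B_\tau\varrho_N=1$ on $V_N$.

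The probability density $\omega_N=\varrho_N\omega/(n\tau^d)$ gives every $Z'_x$ mass $1/n$, and $\omega_N\approx\mathrm{vol}$. Moser's construction solves a Poisson equation for the difference of the densities and integrates the resulting vector field. It yields diffeomorphisms $\Psi_N\approx\mathrm{id}$ that push $\omega_N$ forward to $\mathrm{vol}$.

The cells $Z_x=\Psi_N(Z'_x)$ have volume $1/n$ and satisfy (M4). Finally,
$$Sf=\mathcal B_\tau\big(\varrho_N\cdot(f\circ\Psi_N)\big)\quad\text{on }V_N,$$
so (10) follows from (11). ∎

### A.5 Proof of Lemma 4.5

The stencils $\sigma_x$ are non-negative measures with at most one atom on each ray from the origin. By (7), their moments of orders $1,\dots,5$ do not depend on $x$. The odd ones vanish, since the symmetry of the weights gives
$$\sum_{x\in B_r}m_x\int z^\alpha\,d\sigma_x=O(r)\qquad(|\alpha|\text{ odd}).$$
It suffices to show that all stencils are equal.

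All lines below pass through the origin. The $q$-th powers of at most $q+1$ pairwise non-proportional linear forms on $\mathbb R^2$ are linearly independent. Applied to $\int(z\cdot\xi)^q\,d\sigma_x(z)$, this gives three facts.

1. If $\sigma_x$ has at most six atoms, then every line through an atom contains two atoms. This follows from $q=5$.
2. A stencil carried by at most three lines is even, by $q=3$ and $q=5$. Two stencils carried by the same set of at most three lines are therefore equal, by $q=2$ and $q=4$.
3. If $\sigma_x$ and $\sigma_y$ have six atoms each and $w_{xy}>0$, then $\sigma_x=\sigma_y$. Indeed, each is carried by three lines and they share one, so together they use at most five. By $q=4$ they use the same three, and Fact 2 applies.

*Case 1: some stencil has at most five atoms.* By Fact 1 it is carried by two lines, say the kernels of linear forms $\kappa_1$ and $\kappa_2$. Then $\int(\kappa_1\kappa_2)^2\,d\sigma_y=0$ for every $y$. By non-negativity, all stencils are carried by these two lines. They are equal by Fact 2.

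*Case 2: every stencil has at least six atoms.* Then every vertex of the triangulation has degree at least six. In such a plane triangulation, the combinatorial spheres about a vertex are simple cycles (see [2]). By Euler's formula, their lengths $s_r$ satisfy
$$s_{r+1}-s_r=6+\sum_{x\text{ within }r\text{ steps}}(\deg x-6).$$
By (M1) and the bound on edge lengths, only $O(r^2)$ vertices lie within $r$ steps. Hence only finitely many vertices have degree greater than six.

By Fact 3, all nodes outside a large disc have the same even stencil with six atoms. Let $e_1,e_2$ be consecutive atoms. The nodes $x+e_1$ and $x+e_2$ are adjacent, so the atoms are $\pm e_1$, $\pm e_2$ and $\pm(e_2-e_1)$. Outside a compact set, the triangulation is therefore a lattice triangulation.

Euler's formula on a large lattice hexagon now gives $\sum_x(\deg x-6)=0$. So every degree is six, and all stencils are equal by Fact 3. ∎
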